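# The Strength of Clique and Cut Type Inequalities for Quadratic Programming Problems with Box Constraints

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This article concerns linear programming bounds for the problem

$$(1.1)\qquad \left|\begin{array}{ll}\text{Minimize}& f(x)=x^TQx+c^Tx\\ \text{Subject to}& 0\le x_i\le 1,\quad i=1,\dots,n,\end{array}\right.$$

where $Q$ is an arbitrary symmetric matrix. Replacing each product $x_ix_j$ by a variable $y_{ij}=y_{ji}$ turns $f$ into a linear function $f_L(x,y)$. The simplest relaxation minimizes $f_L$ subject to the McCormick inequalities

$$(1.2)\qquad \max\{0,\,x_i+x_j-1\}\le y_{ij}\le\min\{x_i,x_j\},\qquad i\le j.$$

Yajima and Fujie [15] prove that, for disjoint index sets $S,T$ and any integer $\alpha$, one may add the *cut type inequality*

$$(1.3)\qquad \sum_{\substack{i<j\\ i,j\in S}}y_{ij}+\sum_{\substack{i<j\\ i,j\in T}}y_{ij}-\sum_{i\in S,\,j\in T}y_{ij}-\alpha\sum_{i\in S}x_i+(\alpha+1)\sum_{i\in T}x_i+\frac{\alpha(\alpha+1)}2\ge0.$$

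The case $T=\emptyset$ is their *clique type inequality*. These families originate in Padberg's work on the Boolean quadric polytope [12]. Burer and Letchford [5] show that all inequalities of that polytope remain valid for continuous $x$. Let $P_n$ be the polytope defined by (1.2) and all inequalities (1.3).

The algorithm of [15] also uses two kinds of cuts derived from the semidefinite condition $(y_{ij})\succeq xx^T$. One kind comes from $2\times2$ principal minors and the other from eigenvectors. They are closely related to (1.3). The function with which [15, Lemma 4.7] detects a violated cut type inequality equals $-\frac12b^T(\bar Y-xx^T)b$, where $b=1_S-1_T$ and $\bar Y$ is $(y_{ij})$ with its diagonal replaced by $x$. Thus (1.3) enforces a semidefinite condition, but only on vectors with entries $0,\pm1$.

We ask how much of the strength of the semidefinite condition survives this restriction. How good is $P_n$ on its own?

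Let $f^{\min}$ and $f^{\max}$ be the extreme values of $f$ on the box. We use the standard error relative to the range of $f$:

$$(1.4)\qquad \varepsilon(n)=\sup_{f\ \text{nonconstant}}\ \frac{f^{\min}-\min_{P_n}f_L}{f^{\max}-f^{\min}}.$$

For the semidefinite relaxation, the corresponding error is bounded by a constant (Nesterov [11], Ye [16]). The same holds for the inequalities of Boros and Hammer [4], which allow every integer vector $b$ and imply $\bar Y\succeq xx^T$. For (1.2), Boland et al. [3] show that the worst gap on bilinear functions has order $\sqrt n$. Their lower bound persists if one adds the inequalities (1.3) of any fixed support size (see Section 2).

Avis and Umemoto [1] study the related $k$-gonal inequalities for max-cut. Dey et al. [6] show that inequalities of large support make only shallow cuts once the semidefinite condition is imposed. For $P_n$ itself, we know of no earlier upper bound better than $O(\sqrt n)$ and no lower bound that grows with $n$.

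We prove that there are absolute constants $c_0,C_0>0$ such that, for all sufficiently large $n$,

$$(1.5)\qquad c_0\,\frac{(\log n)^{1/4}}{(\log\log n)^{1/2}}\ \le\ \varepsilon(n)\ \le\ C_0\,(\log n)^{1/4}(\log\log n)^5 .$$

Hence $\varepsilon(n)=(\log n)^{1/4+o(1)}$. The inequalities of large support therefore reduce the error from order $\sqrt n$ to about the fourth root of $\log n$. They do not give a constant guarantee, even together with all the cuts from $2\times2$ minors, whereas the eigenvector cuts do. We do not determine the power of $\log\log n$, and we make no claim about the cost of optimizing over $P_n$.

The upper bound is a statement about matrices whose quadratic form is bounded *below* on $0,\pm1$ vectors. The closest result of this kind that we know is that of Bilu and Linial [2], who bound the spectral norm under a *two-sided* hypothesis. Rounding to such vectors and splitting into dyadic levels are used there as well.

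Section 2 reduces the question to one about matrices. Section 3 proves the lower bound in (1.5), and Section 4 proves the upper bound.

## 2 Basic Results and Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_*$ for the trace norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$. Throughout, $n$ is sufficiently large. We allow $f$ to have a constant term, which does not affect (1.4).

A vector is *ternary* if its entries are $0,\pm1$. A symmetric matrix $A$ with zero diagonal is *admissible* if $b^TAb\ge-\|b\|_1$ for all ternary $b$. Principal submatrices of an admissible matrix are admissible. With a point $(x,y)$ we associate

$$u_i=2x_i-1,\qquad A_{ij}=4y_{ij}-2x_i-2x_j+1\quad(i\ne j),\qquad A_{ii}=0.$$

**Lemma 2.1**

(i) *If $(x,y)\in P_n$, then $A$ is admissible.*

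(ii) *If $2A$ is admissible, then the point $x_i=y_{ii}=1/2$, $y_{ij}=(1+A_{ij})/4$ lies in $P_n$. It also satisfies $y_{ii}\ge x_i^2$ and $y_{ii}y_{jj}\ge y_{ij}^2$.*

(iii) *If $A$ is admissible, then*

$$(2.6)\qquad v^TAv\ge-\|v\|_\infty\|v\|_1\qquad\text{for all }v\in\mathbb R^n.$$

**Proof** Put $b=1_S-1_T$ and $\beta=|S|-|T|-2\alpha-1$. After multiplication by $8$, inequality (1.3) reads

$$b^TAb+\|b\|^2+2\beta\,b^Tu+\beta^2\ge1.$$

Here $\beta$ ranges over the integers for which $\beta+\|b\|_1$ is odd. For (i), take $\beta=0$ or average the cases $\beta=\pm1$.

In (ii) we have $u=0$. If $\|b\|_1\ge2$, the left side is at least $\|b\|_1/2\ge1$. If $\|b\|_1=1$, then $b^TAb=0$, and if $b=0$, then $\beta$ is odd. The other constraints follow from $|A_{ij}|\le1/2$.

For (iii), assume $\|v\|_\infty=1$. Independently let $b_i=\operatorname{sign}v_i$ with probability $|v_i|$ and $b_i=0$ otherwise, and take expectations. □

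The proof of (ii) also shows that $|A_{ij}|\le1/(2k)$ suffices for all inequalities with $|S|+|T|\le k$. This is why the examples of [3] retain an error of order $\sqrt n$ for fixed $k$.

Define

$$\gamma(A)=\min\{\max_iG_{ii}\ :\ -G\preceq A\preceq G\},$$

the symmetric form of the factorization norm $\gamma_2$. If $-G\preceq A\preceq G$, then $A=G^{1/2}RG^{1/2}$ with $\|R\|\le1$. Hence, for all vectors $a,b$ and index sets $I,J$,

$$(2.7)\qquad (a^TAb)^2\le(a^TGa)(b^TGb),\qquad \|A_{IJ}\|_*^2\le\operatorname{tr}G_{II}\cdot\operatorname{tr}G_{JJ}.$$

**Lemma 2.2** *If $(x,y)$ satisfies (1.2), then $f^{\min}-f_L(x,y)\le(3+2\gamma(A))(f^{\max}-f^{\min})$.*

**Proof** Let $r=f^{\max}-f^{\min}$. Write $f=f_0+d^Tu+\sum_ik_iu_i^2+u^TMu$, where $M$ is symmetric with zero diagonal. Then $f_0\ge f^{\min}$ and

$$f_L=f_0+d^Tu+\sum_ik_i(4y_{ii}-4x_i+1)+\langle M,A\rangle,\qquad |4y_{ii}-4x_i+1|\le1.$$

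Comparing opposite vertices gives $\|d\|_1\le r$. Give independent random signs to the $u_i$ with $k_i>0$, and set the others to zero. Averaging $f$ shows that the positive $k_i$ sum to at most $r$. The negative ones are treated alike, so $\sum_i|k_i|\le2r$.

The multilinear function $u^TMu$ attains its extremes at vertices, where it equals the even part of $f$ up to a constant. Its range is therefore at most $r$. Evaluating it at $(s+t)/2$ and $(s-t)/2$ gives $|s^TMt|\le r$ for all sign vectors $s,t$.

By the factorization above, $A_{ij}=a_i^Tb_j$ with $\|a_i\|^2,\|b_j\|^2\le\gamma(A)$. Grothendieck's inequality, whose constant is below $2$ [14, Theorem 3.5.1], now gives $|\langle M,A\rangle|\le2\gamma(A)r$. □

## 3 A Lower Bound

We attach many layers of very different sizes to one large set of variables. This shape is borrowed from the graphs of Pyber, Rödl and Szemerédi [13]. Here the links are dense sign matrices, and consecutive layers share a positive semidefinite term that absorbs their large deviations.

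Fix an integer $K\ge16$ and put $m=\lceil K\log K\rceil$. For $\ell=1,\dots,mK$, let $I_\ell$ be disjoint sets of size $K^\ell$, and let $I$ be their union. Layer $\ell$ belongs to group $g=\lceil\ell/K\rceil$. Put $r_g=K^{gK+1}$.

**Lemma 3.3** *There are $\pm1$ matrices $H_\ell$ of size $K^\ell\times r_g$, where $g$ is the group of $\ell$, with the following properties.*

(a) *The matrix $H^g$ obtained by stacking the $H_\ell$ of group $g$ satisfies $\|H^g\|\le C\sqrt{r_g}$.*

(b) *Let $X$ be ternary on $I_\ell$, and put $s=\|X\|_1$ and $\theta=(s/K^\ell)^{1/4}$. Then $K^{-\ell/2}H_\ell^TX=p+p'$ with $\|p\|_\infty\le C\theta\sqrt m$ and $\|p'\|\le C\theta\sqrt s$.*

**Proof** Choose all signs independently. Since $H^g$ has at most $r_g$ rows, (a) fails for $g$ with probability at most $2e^{-r_g}$ [14, Theorem 4.4.5].

Fix $X\ne0$ and put $N=K^\ell$, $r=r_g$ and $\phi=\log(eN/s)\ge1$. The coordinates of $Z=H_\ell^TX/\sqrt s$ are independent normalized sums of signs, so $\mathbb Ee^{3Z_j^2/8}\le2$. Let $Z'$ retain the coordinates with $Z_j^2>8\log(er/s)$. Then $\mathbb Ee^{(Z'_j)^2/4}\le1+s/r$, and hence

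$$\Pr(\|Z'\|^2>24s\phi)\le e^{s-6s\phi}\le e^{-5s\phi}.$$

There are at most $e^{2s\phi}$ vectors $X$ for each $s$, and $s\phi\ge\log(eN)$. The failure probability for the whole layer is thus at most $N(eN)^{-3}$. All the failure probabilities sum to less than one.

Take $p'=\sqrt{s/N}\,Z'$ and $p=\sqrt{s/N}\,(Z-Z')$. The bounds follow from $(s/N)\phi\le2\theta^2$ and $\log(er/s)\le\phi+m\le2m\phi$. □

**Theorem 3.4** *We have $\varepsilon(n)\ge c_0(\log n)^{1/4}(\log\log n)^{-1/2}$. The bound remains true if all constraints $y_{ii}\ge x_i^2$ and $y_{ii}y_{jj}\ge y_{ij}^2$ are added to $P_n$.*

**Proof** Let $J=\{1,\dots,r_m\}\times\{\pm1\}^m$. Let $Z_g$ be the $r_g\times|J|$ matrix whose column $(t,\sigma)$ is $\sigma_g$ times the coordinate vector with index $t\bmod r_g$. Then

$$Z_gZ_g^T=(|J|/r_g)\,\mathrm{Id},\qquad Z_gZ_{g'}^T=0\quad(g\ne g').$$

For $\ell$ in group $g$, put $F_\ell=K^{-\ell/2}H_\ell Z_g$. Its columns are unit vectors. Stack all the $F_\ell$ into a matrix $F$, and define

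$$G_0=\frac1{8m}\sum_gZ_g^TZ_g+\frac1{8mK}F^TF,\qquad A=\begin{pmatrix}0&aF\\ aF^T&G_0-\frac14\mathrm{Id}\end{pmatrix},\qquad a=\frac{\delta}{\sqrt m},$$

where $\delta>0$ is a small absolute constant. The diagonal of $A$ is zero.

We claim that $2A$ is admissible. Let $(X,Y)$ be ternary on $I\cup J$, with $s\ge1$ nonzero entries. It suffices to show that

$$(3.8)\qquad 2a\sum_\ell|X_\ell^TF_\ell Y|\le Y^TG_0Y+s/4.$$

For the layers with $K^\ell\le s/K$, use

$$2a|X_\ell^TF_\ell Y|\le\frac{\|F_\ell Y\|^2}{8mK}+8\delta^2K^{\ell+1}.$$

The last terms sum to at most $16\delta^2s$.

For the other layers, the numbers $\theta$ of Lemma 3.3 are at most $\min\{1,s/K^\ell\}^{1/4}$, so they sum to at most $3$. Put $z=\max_g\|Z_gY\|$ and note that $\|Z_gY\|_1\le s$. By Lemma 3.3(b), these layers contribute at most

$$6Ca(\sqrt m\,s+\sqrt s\,z)\le(6C\delta+72C^2\delta^2)s+\frac{z^2}{8m}.$$

This proves (3.8) for small $\delta$.

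Now take $f=-u_I^TFu_J/|J|$. The identities for $Z_g$ and Lemma 3.3(a) show that, on the box,

$$|f|^2\le\frac{\|F^Tu_I\|^2}{|J|}\le C^2\sum_\ell K^{-\ell}\|u_{I_\ell}\|^2\le C^2mK.$$

At the point given by Lemma 2.1(ii), we have $f_L=-amK$. For large $K$, the relative error is therefore at least $\delta\sqrt K/(2C)-1/2$.

Finally, $\log(|I|+|J|)\lesssim(K\log K)^2$. For a given $n$, choose $K$ of order $\sqrt{\log n}/\log\log n$, and pad $A$ with zero rows and columns. □

The same order holds for the Boros–Hammer inequalities with $\|b\|_\infty\le\kappa$, for any fixed $\kappa$. Indeed, by (2.6) applied to $2A$, the matrix $A/\kappa$ satisfies $b^T(A/\kappa)b\ge-\|b\|_1/2$ for all such $b$, so the proof of Lemma 2.1(ii) applies.

## 4 An Upper Bound

Fix an admissible matrix $A$, and let $L$ be the least power of $4$ exceeding $\log_2(4n)$. We shall show that $\gamma(A)\lesssim L^{1/4}(\log L)^5$.

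For positive weights $w_i$, put $D=\operatorname{diag}(w)$, $B=D^{1/2}AD^{1/2}$ and $w(I)=\sum_{i\in I}w_i$. All weights will be powers of two, and $i$ has *level* $\ell$ if $w_i=2^{-\ell}$. We use the same letter for a matrix and its blocks when the index sets are clear.

By the minimax theorem, there is a probability vector $w^0$ such that $\sum_iw_i^0G_{ii}\ge\gamma(A)$ whenever $-G\preceq A\preceq G$. Round $(w_i^0+1/n)/4$ up to a power of two, and take $G=D^{-1/2}(B^2)^{1/2}D^{-1/2}$. We obtain weights with levels in $\{0,\dots,L-1\}$ such that

$$(4.9)\qquad \sum_iw_i\le1,\qquad\gamma(A)\le4\|B\|_*.$$

All our estimates of $\|B\|_*$ come from averaging (2.6) over random vectors.

### 4.1 A First Estimate

The first lemma uses sine and hyperbolic sine kernels in the spirit of Krivine [7].

**Lemma 4.5** *If an admissible matrix carries weights with at most $q$ levels, then $\|B\|_*\lesssim\sqrt q\,\operatorname{tr}D$.*

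**Proof** Since $A$ has zero diagonal, there is a matrix $\Phi$ with $0\preceq\Phi\preceq2D$ and $\langle A,\Phi\rangle=-\|B\|_*$. Let $I_\ell$ be the set of indices of level $\ell$. A Cholesky factorization in order of increasing level gives $\Phi=\sum_\ell\Phi_\ell$, where $\Phi_\ell\succeq0$ has rank at most $|I_\ell|$ and is supported on levels $\ge\ell$.

On these levels, $\Sigma=2^{\ell-2}\Phi_\ell$ satisfies $\Sigma\preceq\Lambda_\ell:=2^{\ell-1}D\preceq\frac12\mathrm{Id}$. Let $g$ be a centered Gaussian vector with covariance $\Sigma$, and put $v_i=e^{\Sigma_{ii}/2}\sin g_i$. Then $\mathbb Ev_iv_j=\sinh\Sigma_{ij}$. By the Schur product theorem,

$$\mathbb Evv^T=\Sigma+R_\ell,\qquad 0\preceq R_\ell\preceq\sinh\Lambda_\ell-\Lambda_\ell\preceq\Lambda_\ell^3/5.$$

Summing a geometric series gives $\sum_\ell2^{2-\ell}R_\ell\preceq D/2$. Moreover, $\|v\|_\infty\le e^{1/4}$ and

$$\mathbb E\|v\|_1\lesssim\sum_i\sqrt{\Sigma_{ii}}\le\sqrt{\operatorname{tr}D\cdot\operatorname{tr}(D^{-1}\Sigma)}\le\sqrt{\operatorname{tr}D\cdot2^{\ell}|I_\ell|}.$$

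Multiply the expectation of (2.6) by $2^{2-\ell}$ and sum over $\ell$. This yields

$$\tfrac12\|B\|_*\lesssim\sqrt{\operatorname{tr}D}\,\sum_\ell\sqrt{w(I_\ell)}\le\sqrt q\,\operatorname{tr}D.\qquad\square$$

In particular, $\gamma(A)\lesssim\sqrt L$. From now on, fix $G$ with $-G\preceq A\preceq G$ and $G_{ii}\le L$.

### 4.2 Two Distant Ranges of Levels

The following setting is used here and in Section 4.3. Let $h$ be a power of two with $\sqrt L\log L\le h\le L$, and put $\lambda=h/\sqrt L$. Then $\lambda$ is a power of two and $\lambda\le\sqrt L$.

Let $I$ consist of the indices whose levels lie in a given interval of $h$ consecutive integers in $\{0,\dots,L-1\}$, with right endpoint $\ell_*$. Let $J$ be a set of indices of level at least $\ell_*+h$. Assume that both sets are nonempty. Multiply the weights by a power of two so that $1/2<w(I)+w(J)\le1$, and shift the levels and $\ell_*$ accordingly. The interval remains within $(-L,L)$.

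Put $\Gamma=(D^{1/2}GD^{1/2})_{JJ}$, so that $\operatorname{tr}\Gamma\le L$. Let $\Pi_\ell$ be the spectral projection of $\Gamma$ for the eigenvalues at least $L^32^{-\ell}$. These projections increase with $\ell$. Since $\Pi_\ell\preceq2^\ell L^{-3}\Gamma$,

$$(4.10)\qquad(\Pi_\ell)_{jj}\le2^\ell w_j/L^2,\qquad\operatorname{rank}\Pi_\ell\le2^\ell/L^2.$$

Write $\Pi^*=\Pi_{\ell_*+h/2}$. For an $I\times J$ matrix $V$, let $V_\ell$ retain the rows of level $\ell$, with the other rows set to zero.

Put $k=80L/h$. Call a random variable *negligible* if its $L^k$ norm is at most $2^{-h/8}$. Conditional expectations of negligible variables are negligible. If each coordinate of $v$ is a variable bounded by $20$ plus a negligible variable, then

$$(4.11)\qquad\mathbb E\,v^TAv\ge-21\,\mathbb E\|v\|_1-2^{-5L}.$$

To see this, let $\mu$ be the largest absolute value of the negligible parts. When $\mu\le1$, apply (2.6) directly. When $\mu>1$, use $\|v\|_\infty\|v\|_1\le441n\mu^k$, together with $\mathbb E\mu^k\le n2^{-10L}$ and $n\le2^L$.

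We shall use the following test for negligibility. Let $Z=\sum_ja_j\zeta_j$, where the $\zeta_j$ are independent and each is either symmetric and ternary or a difference of two independent Poisson variables of equal mean. If $Z$ has variance $\sigma^2$, then $\mathbb Ee^{tZ}\le e^{t^2\sigma^2}$ for $|t|\max|a_j|\le1$. Hence its $L^k$ norm is $O(k(\sigma+\max|a_j|))$. In particular, $Z$ is negligible if $\sigma$ and $\max|a_j|$ are at most $L^C2^{-h/4}$.

**Lemma 4.6** *If $0\preceq\Theta\preceq\Pi^*$, then $\langle B_{JJ},\Theta\rangle\le C$.*

**Proof** Put $\mu=2^{\ell_*+h}\ge1$. Independently for $j\in J$, let $\zeta_j$ take each of the values $\pm1$ with probability $\mu w_j/2$, and let it be zero otherwise. Put $F=\mathrm{Id}-(\mathrm{Id}-\Theta)^{1/2}$, so that $0\preceq F\preceq\Pi^*$, and let

$$v=\zeta-D^{1/2}FD^{-1/2}\zeta.$$

By (4.10), each coordinate of the second term has coefficients and variance at most $2^{-h/2}$. It is therefore negligible. Also,

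$$\mathbb E\|v\|_1\le\mu+\sqrt{\mu\operatorname{rank}\Pi^*}\le2\mu,\qquad \mathbb Ev^TAv=\mu\langle B,\mathrm{Id}-\Theta\rangle=-\mu\langle B,\Theta\rangle.$$

Now apply (4.11). □

**Lemma 4.7** *If $V_\ell=V_\ell\Pi_\ell$ for all $\ell$, then $\langle B_{IJ},V\rangle\lesssim\|V\|$.*

**Proof** Assume $\|V\|=1$. Then $V_\ell^TV_\ell\preceq\Pi_\ell$ and $V^TV\preceq\Pi^*$. Let $X$ consist of independent signs on $I_\ell$, and put $Y=-2^{\ell/2}D^{1/2}V_\ell^TX$.

By (4.10), each $Y_j$ has variance at most $2^{-2h}$ and is negligible, and $\mathbb E\|Y\|_1\le2^\ell/L$. Apply (4.11) to $(X,Y)$ and divide by $2^\ell$:

$$2\langle B,V_\ell\rangle\le\langle B,V_\ell^TV_\ell\rangle+C(w(I_\ell)+1/L).$$

Sum over $\ell$ and apply Lemma 4.6 to $V^TV$. □

### 4.3 Splitting and Testing a Dual Matrix

Let $\eta\in[1/L,L]$ and $q\in[1,\lambda]$ be powers of two, and put $N=\lambda/q$. Divide the interval of $h$ levels into consecutive *windows* $\Omega$ of $q$ levels each. Let $I_\Omega$ be the set of indices with level in $\Omega$. For an $I\times J$ matrix $V$, put $V_\Omega=\sum_{\ell\in\Omega}V_\ell$, and let $J_\Omega$ be the set of nonzero columns of $V_\Omega$.

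The *scaled entries* of $V$ are $t_{ij}=\sqrt{w_i/w_j}\,V_{ij}$. We say that $V$ has *type* $(\eta,q)$ if the following conditions hold.

1. The rows of $V$ have norm at most $1$, and $|t_{ij}|\le\eta$. If $q>1$, every nonzero $|t_{ij}|$ is at least $\eta/2$.
2. For each window, $\|V_\Omega\|^2\le4N$, and $\sum_{i\in I_\Omega}t_{ij}^2\le N\eta^2$ for all $j$.
3. $\sum_\Omega\eta\,w(J_\Omega)\le4L^{1/4}$.

**Lemma 4.8** *Let $W$ be an $I\times J$ matrix with $\|W\|\le1$ whose scaled columns $t_j$ have norm at most $L$. Then $W$ is a sum of $O(\log^2L)$ matrices, each of some type.*

**Proof** We distribute the entries of $W$ among the summands, so the bound on the rows is automatic. We use two facts. First,

$$\sum_jw_j\|t_j\|^2\le w(I)\le1,\qquad\text{and hence}\qquad\sum_jw_j\|t_j\|\le1.$$

Second, by Cauchy–Schwarz, a matrix with rows of norm at most $1$ and at most $N$ nonzero entries per column has norm at most $\sqrt N$.

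Let $t_j^\ell$ be the part of $t_j$ at level $\ell$. Round $\max\{1/L,\|t_j^\ell\|/\sqrt\lambda\}$ up to a power of two $\eta(\ell,j)$. Call an entry of $t_j^\ell$ *small* if its absolute value is at most $\eta(\ell,j)$, and *large* otherwise. Each $t_j^\ell$ has at most $\lambda$ large entries.

For each $\eta$, collect the small entries with $\eta(\ell,j)=\eta$. At level $\ell$, this matrix is obtained from $W_\ell$ by removing the large entries and then some columns, so its norm there is at most $1+\sqrt\lambda$. The column bound in condition 2 holds by the choice of $\eta(\ell,j)$. Finally,

$$\sum_jw_j\sum_\ell\eta(\ell,j)\le2h/L+2\sqrt{h/\lambda}\le4L^{1/4}.$$

The matrix thus has type $(\eta,1)$.

Next fix $\eta$ and $j$, and consider the large entries of $t_j$ with absolute value in $(\eta/2,\eta]$. There are at most $4\|t_j\|^2/\eta^2$ of them. Call a dyadic subinterval of the $h$ levels *sparse* if its length times the number of these entries in it is at most $\lambda$. Single levels are sparse. Assign each entry to the maximal sparse interval containing it. The length $q$ of this interval is at most $\lambda<h$.

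Collect, over all $j$, the entries with the same $(\eta,q)$. Each window then contains at most $N$ entries per column, which gives conditions 1 and 2. The parent of a maximal sparse interval of length $q$ contains more than $\lambda/(2q)$ entries. The number of windows used by column $j$ is therefore at most

$$\min\Big\{\frac hq,\ \frac{16q\|t_j\|^2}{\lambda\eta^2}\Big\}\le\frac{4L^{1/4}\|t_j\|}{\eta}.$$

This gives condition 3. □

The next lemma is the main step. We put a sparse Poisson vector on $J$ and a bounded function of it on $I$. We then reveal the coordinates on $I$ in random order. When a fraction $\tau$ has been revealed, the quadratic term on $I$ costs about $\sqrt q/\tau$ and the one on $J$ costs about $\tau N$. Their product is at most $\lambda$ for every $\tau$, and balancing them gives $\sqrt\lambda\le L^{1/4}$.

The use of a planted object and its posterior was suggested by [10], and the revealing of a random fraction of the coordinates by [9].

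**Lemma 4.9** *Let $V$ have type $(\eta,q)$, and let $o=o(\Omega)$ be the first level of the window $\Omega$. Then*

$$\sum_\Omega\big\langle B_{IJ},\,V_\Omega(\mathrm{Id}-\Pi_{o})\big\rangle\lesssim L^{1/4}\log^2L.$$

**Proof** In Steps 1–4 the window is fixed, and $i$ ranges over $I_\Omega$.

*Step 1: the random vectors.* Put

$$p_i=2^ow_i\in[2^{-q},1],\qquad\nu_j=\eta^22^ow_j,\qquad a_{ij}=t_{ij}/\eta\in[-1,1].$$

Condition 1 gives $\sum_j\nu_ja_{ij}^2\le p_i$. Independently for $j\in J_\Omega$, let $\xi_j$ be the difference of two independent Poisson variables of mean $\nu_j/2$. Put $\xi_j=0$ for the other $j\in J$. Define

$$\varphi_j=\frac{\xi_j}{\sqrt{\nu_j}},\qquad z_i=\sum_j\xi_j\arcsin a_{ij},\qquad X_i=\frac{\sin z_i}{\mathbb E\cos z_i}.$$

Then $\mathbb E\varphi\varphi^T\preceq\mathrm{Id}$.

Let $c_{ij}=1-\sqrt{1-a_{ij}^2}\le a_{ij}^2$. For $j\in J_\Omega$, the characteristic function of $\xi_j$ is $\exp(-\nu_j(1-\cos t))$. It gives $\mathbb E\cos z_i=\exp(-\sum_j\nu_jc_{ij})\ge1/e$, so $|X_i|\le e$. It also gives

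$$(4.12)\qquad\mathbb EX_i\varphi_j=\sqrt{\nu_j}\,a_{ij}=\sqrt{p_i}\,V_{ij}$$

and

$$\mathbb EX_iX_{i'}=\exp\Big(\sum_j\nu_jc_{ij}c_{i'j}\Big)\sinh S_{ii'},\qquad S_{ii'}=\sum_j\nu_ja_{ij}a_{i'j}.$$

By condition 2, $S\preceq4N\operatorname{diag}(p)$. Expanding in power series shows that $\mathbb EXX^T$ is the Schur product of $S$ with a positive semidefinite matrix whose diagonal is at most $e\sinh1$. Therefore $\mathbb EXX^T\preceq CN\operatorname{diag}(p)$.

We also have $\mathbb E|X_i|\lesssim p_i$. If $q=1$, this holds because $p_i=1$. If $q>1$, condition 1 gives $\Pr(z_i\ne0)\le\sum_{j:\,a_{ij}\ne0}\nu_j\le4p_i$.

*Step 2: revealing coordinates.* Given $\xi$, choose $\hat X_i\in\{0,\pm10\}$ independently, with

$$\Pr(\hat X_i=\pm10\mid\xi)=\big(p_i+\max\{\pm X_i,0\}\big)/10.$$

The value $0$ has conditional probability at least $1/2$. We have

$$\mathbb E[\hat X\mid\xi]=X,\qquad\mathbb E\hat X_i^2=10\,\mathbb E|\hat X_i|\lesssim p_i,\qquad\mathbb E\hat X\hat X^T\preceq CN\operatorname{diag}(p).$$

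Let the $U_i$ be uniform on $[0,1]$, independent of each other and of everything else. Let $\mathcal F_\tau$ be generated by all the $U_i$ and by the $\hat X_i$ with $U_i\le\tau$. For $\tau=1/N,2/N,4/N,\dots,1$, put $M_\tau=\mathbb E[\hat X\mid\mathcal F_\tau]$. Let $\Delta_{1/N}=M_{1/N}$, and let $\Delta_\tau=M_\tau-M_{\tau/2}$ for $\tau>1/N$. Then $\sum_\tau\Delta_\tau=\hat X$, and

$$(4.13)\qquad\|\Delta_\tau\|_\infty\le20,\qquad\mathbb E\|\Delta_\tau\|_1\lesssim2^ow(I_\Omega),\qquad\mathbb E\Delta_\tau\Delta_\tau^T\preceq\frac C\tau\operatorname{diag}(p).$$

Only the last assertion for $\tau>1/N$ needs an argument. Consider the $\mathcal F_{\tau/2}$-measurable estimate $(2/\tau)\hat X_i1_{U_i\le\tau/2}$ of $\hat X_i$. Its errors are uncorrelated and have second moments $O(p_i/\tau)$. Conditional expectation minimizes the squared error of every linear functional. Hence the second moment matrix of $\hat X-M_{\tau/2}$ satisfies the required bound, and so does that of its conditional expectation $\Delta_\tau$.

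*Step 3: the posterior mean on $J$.* Fix $\tau$. Put $\bar\xi_j=\mathbb E[\xi_j\mid\mathcal F_\tau]$ and $Z_j=\sum_{i:\,U_i\le\tau}a_{ij}^2\le N$. We claim that, for every $\kappa\ge1$,

$$(4.14)\qquad\mathbb E\big[|\bar\xi_j|^\kappa\mid U\big]^{1/\kappa}\le\nu_j\exp\big(C(\kappa+q)Z_j\big).$$

We may assume $j\in J_\Omega$. Let $R^\pm$ be the conditional probability of the revealed values when $\xi_j$ is changed to $\xi_j\pm1$, divided by their conditional probability under $\xi$. A Poisson variable $P$ satisfies $\mathbb E[Pg(P)]=\mathbb EP\cdot\mathbb Eg(P+1)$. Consequently,

$$\bar\xi_j=\tfrac12\nu_j\,\mathbb E[R^+-R^-\mid\mathcal F_\tau].$$

The change in $\xi_j$ alters $X_i$ by at most $(e\pi/2)|a_{ij}|$. Hence each $R^\pm$ is a product $\prod_{U_i\le\tau}(1+\delta_i)$ in which, given $\xi$ and $U$, the $\delta_i$ are independent, have mean zero, and satisfy $|\delta_i|\le5|a_{ij}|/p_i$.

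If $q=1$, Hoeffding's lemma bounds the conditional $\kappa$th moment of $R^\pm$ by $\exp(25\kappa^2Z_j/2)$. If $q>1$, at most $4Z_j$ factors differ from $1$, and each is at most $1+5\cdot2^q$. Jensen's inequality now proves (4.14).

*Step 4: the test.* Put

$$\psi=\mathbb E[\varphi\mid\mathcal F_\tau],\qquad g=(\mathrm{Id}-\Pi_o)\psi,\qquad\rho=\frac{\sqrt{q/N}}\tau,\qquad Y=-\rho\,2^{o/2}D^{1/2}g.$$

Then $\mathbb E\psi\psi^T\preceq\mathrm{Id}$ and $\lambda^{-1/2}\le\rho\le\lambda^{1/2}$.

Each $Y_j$ is the sum of two terms. The first is $-(\rho/\eta)\bar\xi_j$. Since $(k+q)N\le81\sqrt L$, (4.14) bounds its $L^k$ norm by $L^22^{-h}e^{C\sqrt L}$. The second is the conditional expectation of $\rho2^{o/2}\sqrt{w_j}(\Pi_o\varphi)_j$. By (4.10), this combination of the variables $\xi_{j'}$ has coefficients and standard deviation at most $L^22^{-h}$. Since $h\ge\sqrt L\log L$, both terms have $L^k$ norm at most $2^{-h/2}$, and $Y_j$ is negligible.

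From $\mathbb E|\xi_j|\le\nu_j$ and (4.10), we also get

$$\mathbb E\|Y\|_1\le\rho\,2^o\big(\eta\,w(J_\Omega)+1/L\big).$$

Define $\beta_{\Omega,\tau}=2^{-o/2}\,\mathbb E[\Delta_\tau^TAD^{1/2}g]$. As $\Delta_\tau$ is $\mathcal F_\tau$-measurable, $\psi$ may be replaced by $\varphi$ in this expectation. Hence (4.12) gives

$$(4.15)\qquad\sum_\tau\beta_{\Omega,\tau}=\langle B,V_\Omega(\mathrm{Id}-\Pi_o)\rangle.$$

By (4.13) and Lemma 4.5, $\mathbb E\Delta_\tau^TA\Delta_\tau\lesssim(\sqrt q/\tau)2^ow(I_\Omega)$. Apply (4.11) to $(\Delta_\tau,Y)$ and divide by $\rho2^o$. We obtain

$$(4.16)\qquad2\beta_{\Omega,\tau}\le C\sqrt N\,w(I_\Omega)+\rho\,\mathbb E\,g^TBg+C\big(\eta\,w(J_\Omega)+1/L\big).$$

*Step 5: summing over the windows.* Let $r=\lceil C_1q(\tau N+\log L)\rceil$, where $C_1$ is a large absolute constant. Since $r\lesssim\lambda\log L$, we have $r\le h/2$. Split $g=g'+g''$, where

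$$g'=(\Pi_{o+r}-\Pi_o)\psi,\qquad g''=(\mathrm{Id}-\Pi_{o+r})\psi.$$

Call $j$ *good* if $Z_j\le2\tau N+20\log L$, and *bad* otherwise. The variable $Z_j$ is a sum of independent variables in $[0,1]$ with total mean at most $\tau N$. Thus $\mathbb Ee^{Z_j}\le e^{2\tau N}$, and $j$ is bad with probability at most $L^{-20}$.

Split $\psi=\psi^{\rm good}+\psi^{\rm bad}$ accordingly. Goodness depends only on $U$, which is independent of $\varphi$, and the coordinates of $\varphi$ are uncorrelated. Hence the second moment matrix of $\psi^{\rm bad}$ is at most $L^{-20}\mathrm{Id}$. By (4.14) with $\kappa=2$,

$$\mathbb E\|\psi^{\rm good}\|^2\le L^22^o\exp\big(Cq(\tau N+\log L)\big).$$

For sufficiently large $C_1$, it follows that

$$\mathbb E\,g''^T\Gamma g''\le2L^32^{-o-r}\,\mathbb E\|\psi^{\rm good}\|^2+2L^{-20}\operatorname{tr}\Gamma\le L^{-10}.$$

Also $\mathbb Eg'^T\Gamma g'\le L$. By (2.7),

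$$\mathbb E\,g^TBg\le\langle B,\mathbb Eg'g'^T\rangle+L^{-4}.$$

Now $\mathbb Eg'g'^T\preceq\Pi_{o+r}-\Pi_o$, and the first levels $o$ of the windows are $q$ apart. The sum of these matrices over all windows is therefore at most $(r/q+1)\Pi^*$. Lemma 4.6 gives

$$\sum_\Omega\mathbb E\,g^TBg\lesssim\tau N\log L.$$

Since $\rho\tau N=\sqrt\lambda\le L^{1/4}$, inequality (4.16) and condition 3 imply $\sum_\Omega\beta_{\Omega,\tau}\lesssim L^{1/4}\log L$. There are $O(\log L)$ values of $\tau$, so (4.15) completes the proof. □

**Lemma 4.10** *In the setting of Section 4.2, $\|B_{IJ}\|_*\lesssim L^{1/4}(\log L)^4\,(w(I)+w(J))$.*

**Proof** Both sides scale linearly with the weights, so we may use the normalization of Section 4.2. Choose $W$ with $\|W\|\le1$ and $\langle B,W\rangle=\|B_{IJ}\|_*$.

Since $\sum_jw_j\|t_j\|^2\le1$, the scaled columns of $W$ with norm above $L$ have total weight at most $L^{-2}$. By (2.7), they contribute at most $1$ to $\langle B,W\rangle$. Replace them by zero, and write $W=\sum V$ as in Lemma 4.8. Put

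$$W'=\sum_V\sum_\Omega V_\Omega\Pi_{o(\Omega)},$$

where each $V$ uses the windows of its own type. Lemma 4.9 gives $\langle B,W-W'\rangle\lesssim L^{1/4}\log^4L$.

Since $W'_\ell=W'_\ell\Pi_\ell$, Lemma 4.7 applies to $W'$, and it remains to bound $\|W'\|$. If $o(\ell)$ denotes the first level of the window containing $\ell$, then

$$W'=\sum_\ell W_\ell\Pi_\ell-\sum_V\sum_\ell V_\ell(\Pi_\ell-\Pi_{o(\ell)}).$$

The first sum is a block triangular truncation of $W$, and has norm $O(\log L)$ [8]. Indeed, the triangle splits into $O(\log L)$ families of rectangles, with disjoint row ranges and disjoint column ranges within each family.

For each $V$ and each unit vector $z$, condition 2 gives

$$\sum_\ell\|V_\ell(\Pi_\ell-\Pi_{o(\ell)})z\|^2\le4N\sum_\ell\|(\Pi_\ell-\Pi_{o(\ell)})z\|^2\le4Nq=4\lambda.$$

Thus $\|W'\|\lesssim L^{1/4}\log^2L$, and the lemma follows. □

### 4.4 The Final Bound

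**Theorem 4.11** *Every admissible $n\times n$ matrix satisfies $\gamma(A)\lesssim(\log n)^{1/4}(\log\log n)^5$. Consequently,*

$$\varepsilon(n)\le C_0(\log n)^{1/4}(\log\log n)^5.$$

**Proof** Take the weights of (4.9), and round $\sqrt L\log L$ up to a power of two $h_0$. Call two dyadic intervals of levels of the same length *near* if they are equal or adjacent.

First consider the blocks of $B$ given by near intervals of length $h_0$. Each lies in a principal submatrix with at most $2h_0$ levels, and each interval is near at most three intervals. By Lemma 4.5, the trace norms of these blocks sum to $O(\sqrt{h_0})$.

Every other entry of $B$ lies in exactly one block given by two intervals of some length $h\ge h_0$ that are not near but have near parents. Lemma 4.10 applies to such a block or to its transpose. For fixed $h$, each interval has at most three such partners, so these blocks contribute $O(L^{1/4}\log^4L)$.

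There are $O(\log L)$ values of $h$, whence $\|B\|_*\lesssim L^{1/4}\log^5L$. The first assertion follows from (4.9), and the second from Lemmas 2.1(i) and 2.2. □

Theorems 3.4 and 4.11 together prove (1.5).
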